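\documentclass[11pt, oneside]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{P}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Posterior convergence rates in non-linear latent variable models: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}
A non-linear latent variable model describes an observation as an unknown function of a uniform variable plus Gaussian noise. Zhou, Pati, Bhattacharya and Dunson stated that, with a rescaled Gaussian process prior on the function and an inverse-gamma prior on the noise level, the posterior contracts at the rate $n^{-\beta/(2\beta+1)}$ up to a logarithmic factor whenever the true log-density is $\beta$-H\"older on its compact support. We give a short proof of this theorem for $\beta\le 1/2$, with the same logarithmic factor, and show that this is the entire range in which it is true. For $\beta>1/2$ the rate is $n^{-1/4}$ up to logarithmic factors, at every density satisfying the hypotheses. If the scale of the inverse-gamma prior is divided by $n$, the same proof gives the stated rate adaptively for all $\beta>0$. The proof needs no deconvolution, no tests and no general contraction theorem.
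\vspace*{.3in}

\section{Introduction}

Passing a simple latent variable through a random non-linear map is a convenient way to build a flexible distribution, the Gaussian process latent variable model \cite{lawrence} being a familiar example. For univariate density estimation, Kundu and Dunson \cite{kundu} introduced a non-linear latent variable model (NL-LVM) in which an observation is a \emph{transfer function} of a uniform variable plus a normal error with standard deviation $\sigma$.

Convergence rates for this model were first considered in \cite{pati}, for twice differentiable densities. The main theorem of Zhou, Pati, Bhattacharya and Dunson \cite[Theorem 5.1]{zhou} asserts the rate $n^{-\beta/(2\beta+1)}$, up to a logarithmic factor, for every H\"older exponent $\beta>0$. It reappears with the same line of proof in \cite[Theorem 3.2]{plummer}, and we know of no other argument for it. That proof approximately inverts the Gaussian convolution by the iteration of \cite{kruijer}, converts Hellinger bounds into Kullback--Leibler bounds, and applies the general theorem of \cite{ggv}. It also imports the Gaussian process estimates of \cite{vz09}, which rest on Borell's inequality and on the link between small ball probabilities and metric entropy.

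This article gives a simpler proof, and also shows that the statement needs a correction. The hypotheses force the true density to jump at the ends of its support, and a Gaussian convolution cannot resolve a jump below the scale $\sigma$. As a result \emph{the theorem as printed is false for every $\beta>1/2$}; the uniform density is a counterexample. We prove it as printed for all $\beta\le1/2$. The same argument proves it for all $\beta>0$ once one hyperparameter is divided by $n$, a change which uses no knowledge of the true density. An appendix gives a second repair for all $\beta>0$, in which the priors are untouched and the model is conditioned on the support.

Two observations shorten the proof. First, if the true quantile function is approximated together with its derivative, the transformed latent variable has nearly the right density before any noise is added. One can then take $\sigma$ small, and there is nothing to deconvolve. Second, specifying the Gaussian process to precision $n^{-8}$ costs only a constant factor more, in entropy and in log prior mass, than specifying it to the statistical precision. At precision $n^{-8}$ the likelihood of the whole sample is determined within a factor of two. The model is therefore effectively finite, and Markov's inequality suffices.

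Several ingredients are borrowed. The division into prior mass and sieve estimates follows \cite{ggv}. Square roots of likelihood ratios replace tests in \cite{barron,walker}, divergences of $\chi^2$ type control the posterior denominator in \cite{shen}, and small prior mass yields lower bounds on rates in \cite{castillo}. Bandwidth priors rescaled with $n$ appear in \cite{gv07}. Controlling a density through the derivative of a transport map is standard; see \cite{wang}. Our smoothing kernel is that of \cite[Lemma 4.3]{vz09}. Lemma \ref{lem:gp} is a version of estimates in \cite{vz09}, which we prove directly by two classical devices: rounding local power series, as in \cite[Lemma 4.5]{vz09}, and the Khatri--\v{S}id\'ak inequality, as surveyed in \cite{lishao}.

Sections \ref{sec:notn}--\ref{sec:model} set out the notation, the assumption on the true density and the model. The theorem is stated in Section \ref{sec:thm}. Section \ref{sec:aux} contains the lemmas, Section \ref{sec:proof} completes the proof, and Section \ref{sec:disc} comments on its scope.

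\section{Notations}\label{sec:notn}

The observations $Y_1,Y_2,\ldots$ are independent with density $f_0$ on $\R$, and $\E_0$ is expectation under their law. We put
\[
h^2(f_0,f)=\int(\sqrt{f_0}-\sqrt f)^2,\qquad \chi^2(f_0,f)=\int (f_0-f)^2/f ,
\]
with $0/0=0$. The $\mathrm N(0,\sigma^2)$ density is $\phi_\sigma$, and $Z$ is a standard normal variable. The supremum norm $\norm{\cdot}_\infty$ of a transfer function is taken over $[0,1]$, and $\norm{\cdot}_2$ is the norm of $L_2(\R)$. A function is in $C^\beta$ if it has bounded derivatives up to order $k=\lceil\beta\rceil-1$ and the $k$th is H\"older of order $\beta-k$. This class contains the one used in \cite{zhou}. Positive constants $c,C$ may change between occurrences and do not depend on $n$, and $x\precsim y$ means $x\le Cy$.

Let $W$ be the centered Gaussian process on $\R$ with covariance $e^{-(s-t)^2}$. Write $W^a=(W_{at}:t\in[0,1])$, and let $\mathbb H^a$ be its reproducing kernel Hilbert space. We quote three general facts.
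\begin{itemize}
\item[(G1)] For countably many centered, jointly Gaussian variables $X_i$ and numbers $t_i>0$, $\pr(|X_i|\le t_i\text{ for all }i)\ge\prod_i\pr(|X_i|\le t_i)$. This is the Khatri--\v{S}id\'ak inequality \cite{sidak}.
\item[(G2)] For $g\in\mathbb H^a$ and $\delta>0$, $\pr(\norm{W^a-g}_\infty\le\delta)\ge \exp(-\norm{g}_{\mathbb H^a}^2/2)\,\pr(\norm{W^a}_\infty\le\delta)$. This follows from the Cameron--Martin formula; see \cite{vz08}.
\item[(G3)] Let $w_a(\omega)=(2\sqrt\pi a)^{-1}e^{-\omega^2/(4a^2)}$ be the spectral density of $W^a$. A real function $g(t)=\int e^{i\omega t}u(\omega)w_a(\omega)\,d\omega$ with $\int|u|^2w_a<\infty$ lies in $\mathbb H^a$, and $\norm{g}^2_{\mathbb H^a}\le\int|u|^2w_a$ \cite[Lemma 4.1]{vz09}.
\end{itemize}
Let $\mathcal P_a$ consist of the real continuous $g\in L_2(\R)$ whose Fourier transform $\hat g(\omega)=\int e^{-i\omega t}g(t)\,dt$ vanishes outside $[-a,a]$. Since $w_a\ge c/a$ on that interval, (G3) with $u=\hat g/(2\pi w_a)$ gives
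\begin{equation}\label{eq:rkhs}
\norm{g}_{\mathbb H^a}^2\precsim a\norm{g}_2^2,\qquad g\in\mathcal P_a .
\end{equation}
Finally, fix a real Schwartz function $\psi$ such that $\hat\psi$ is supported in $[-1,1]$ and equals $1$ near $0$, and set $\psi_a(x)=a\psi(ax)$. Then $\int\psi=1$ and all higher moments of $\psi$ vanish, so Taylor's formula gives
\begin{equation}\label{eq:kernel}
\sup_{\R}|\psi_a*u-u|\precsim a^{-\gamma}\norm{u}_{C^\gamma},\qquad u\in C^\gamma(\R).
\end{equation}

\section{Assumptions on the true density}\label{sec:f0}

\begin{ass}\label{ass:f0}
The density $f_0$ vanishes outside a compact interval $I=[y_0,y_1]$, and $\log f_0\in C^\beta(I)$ for some $\beta>0$.
\end{ass}

In \cite{zhou} the interval of smoothness is written $[0,1]$ and the support $[a_0,b_0]$. The proofs there use smoothness on the whole support, and in \cite{plummer} both intervals are $[0,1]$. Both papers also assume monotonicity near the endpoints, which we do not need. The uniform density on $[0,1]$ meets all of these conditions for every $\beta$.

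Under Assumption \ref{ass:f0}, $c\le f_0\le C$ on $I$, so $f_0$ jumps at $y_0$ and $y_1$. Its quantile function $\mu_0:[0,1]\to I$ satisfies
\begin{equation}\label{eq:quantile}
\mu_0'=1/f_0(\mu_0).
\end{equation}
Hence $c\le\mu_0'\le C$. If $\mu_0\in C^\gamma$ with $\gamma\ge1$, then \eqref{eq:quantile} gives $\mu_0\in C^{(\gamma\wedge\beta)+1}$. By iteration, $\mu_0\in C^{\beta+1}[0,1]$.

\section{The NL-LVM model}\label{sec:model}

An observation is modeled as $\mu(\eta)+\sigma Z$, where $\eta\sim\mathrm U(0,1)$ is independent of $Z$. For $\theta=(\mu,\sigma)\in C[0,1]\times(0,\infty)$ its density is
\begin{equation}\label{eq:model}
f_\theta(y)=f_{\mu,\sigma}(y)=\int_0^1\phi_\sigma(y-\mu(x))\,dx .
\end{equation}
A prior $\Pi$ on $\theta$ leads to the posterior
\[
\Pi_n(S)=\frac1{D_n}\int_S R_n\,d\Pi,\qquad R_n(\theta)=\prod_{i=1}^n\frac{f_\theta(Y_i)}{f_0(Y_i)},\qquad D_n=\int R_n\,d\Pi .
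\]
We shall use three moments of the likelihood ratio, each immediate from independence:
\begin{equation}\label{eq:moments}
\begin{split}
\E_0R_n(\theta)&\le1,\\
\E_0R_n(\theta)^{1/2}&=\{1-h^2(f_0,f_\theta)/2\}^n\le e^{-nh^2(f_0,f_\theta)/2},\\
\E_0R_n(\theta)^{-1}&=\{1+\chi^2(f_0,f_\theta)\}^n\le e^{n\chi^2(f_0,f_\theta)} .
\end{split}
\end{equation}

\section{The main theorem}\label{sec:thm}

Under the prior, $\mu$ and $\sigma$ are independent with the following laws.

\begin{ass}\label{ass:mu}
$\mu=W^A$, where $A>0$ is independent of $W$ and has a density $\pi_A$ satisfying, for all large $a$,
\[
C_1a^p\exp(-d_1a\log^qa)\le\pi_A(a)\le C_2a^p\exp(-d_2a\log^qa),
\]
with constants $C_1,C_2,d_1,d_2>0$ and $p,q\ge0$.
\end{ass}

\begin{ass}\label{ass:sigma}
$\sigma\sim\mathrm{IG}(a_\sigma,b_n)$, where either $b_n=b_\sigma$ or $b_n=b_\sigma/n$, for constants $a_\sigma,b_\sigma>0$.
\end{ass}

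The choice $b_n=b_\sigma$ is the prior of \cite{zhou}. With $\kappa=2\vee q$, the rate stated there is
\[
\epsilon_n=n^{-\frac{\beta}{2\beta+1}}(\log n)^{\frac{\kappa\beta}{2\beta+1}+1},
\]
in the sense that, for a sufficiently large constant $M$,
\begin{equation}\label{eq:rate}
\Pi_n\{\theta:h(f_0,f_\theta)>M\epsilon_n\}\to0\quad\text{almost surely.}
\end{equation}

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:f0}, \ref{ass:mu} and \ref{ass:sigma} hold.
\begin{itemize}
\item[(i)] If $b_n=b_\sigma$ and $\beta\le1/2$, then \eqref{eq:rate} holds.
\item[(ii)] If $b_n=b_\sigma/n$, then \eqref{eq:rate} holds whatever the value of $\beta>0$.
\item[(iii)] If $b_n=b_\sigma$ and $\beta>1/2$, then for some $c,C>0$, almost surely,
\[
\Pi_n\big\{\theta: c\,n^{-1/4}(\log n)^{-\kappa/4}\le h(f_0,f_\theta)\le Cn^{-1/4}(\log n)^{1+\kappa/4}\big\}\to1 .
\]
In particular, the probability in \eqref{eq:rate} tends to $1$ for every $M$.
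\end{itemize}
\end{thm}

Neither prior depends on $\beta$ or on $I$, so parts (i) and (ii) are both adaptive.

\section{Auxiliary results}\label{sec:aux}

From now on $n$ is large, $\delta_n=n^{-8}$ and
\[
\Theta_n=\{(\mu,\sigma):\norm{\mu}_\infty\le n,\ n^{-2}\le\sigma\le e^n\}.
\]
Call two points $(\mu,\sigma)$ and $(\mu',\sigma')$ of $\Theta_n$ \emph{neighbors} if $\norm{\mu-\mu'}_\infty\le\delta_n$ and $|\log(\sigma/\sigma')|\le\delta_n$.

\begin{lem}\label{lem:neighbor}
Almost surely, $R_n(\theta)\le2R_n(\theta')$ for all neighbors $\theta,\theta'$.
\end{lem}

\begin{proof}
The derivatives of $\log\phi_\sigma(z)$ with respect to $z$ and $\log\sigma$ are $-z/\sigma^2$ and $z^2/\sigma^2-1$. Both are at most $4n^6$ in absolute value when $|z|\le2n$ and $\sigma\ge n^{-2}$. For $y\in I$, the integrands in \eqref{eq:model} at $\theta$ and $\theta'$ therefore have ratio at most $\exp(8n^6\delta_n)=\exp(8/n^2)$. All $Y_i$ lie in $I$, so $R_n(\theta)\le e^{8/n}R_n(\theta')$.
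\end{proof}

One series expansion yields both of the estimates we need on the Gaussian process.

\begin{lem}\label{lem:gp}
There is a constant $C$ such that the following hold for $1\le r\le n$.
\begin{itemize}
\item[(a)] $\pr(\norm{W^r}_\infty\le\delta_n)\ge\exp(-Cr\log^2n)$.
\item[(b)] There is a set $B\subset\{\mu\in C[0,1]:\norm{\mu}_\infty\le n\}$, a union of at most $\exp(Cr\log^2n)$ closed sets of diameter at most $\delta_n$, with $\pr(W^a\in B\text{ for all }a\in[0,r])\ge1-e^{-n/3}$.
\end{itemize}
\end{lem}

\begin{proof}
Let $e_k(u)=e^{-u^2}(\sqrt2u)^k/\sqrt{k!}$. Since $\sum_{k\ge0}e_k(s)e_k(t)=e^{-(s-t)^2}$, we may realize $W$ as the entire function $\sum_kZ_ke_k$ with independent standard normal $Z_k$. Expanding $e^{u^2}W_{j+u}$ in powers of $u$, for each integer $j$, gives
\[
W_{j+u}=\sum_{k\ge0}Z_{jk}\,e_k(u).
\]
The $Z_{jk}$ are linear combinations of derivatives of $W$, so they are jointly Gaussian. By stationarity each is standard normal. On $[0,1]$ we have $|e_k|+|e_k'|\le(k+3)\sqrt{2^k/k!}\precsim4^{-k}$. Hence, for an absolute constant $C_0$, the event
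\[
\Omega(t)=\{|Z_{jk}|\le2^kt\text{ for all }0\le j\le r,\ k\ge0\}
\]
implies $|W|+|W'|\le C_0t$ on $[0,r]$.

(a) Take $t=\delta_n/C_0$. By (G1), $\pr\{\Omega(t)\}\ge\{\prod_k\pr(|Z|\le2^kt)\}^{r+1}$. There are $O(\log n)$ factors with $2^kt<1$, and each is at least $t/3$. The others have product at least $\prod_{i\ge0}\pr(|Z|\le2^i)>0$. This proves (a).

(b) The event $\Omega(\sqrt n)$ fails with probability at most $2(n+1)\sum_ke^{-4^kn/2}\le e^{-n/3}$. For a path in this event and $a\le r$, we have $\norm{W^a}_\infty\le C_0\sqrt n\le n$. Put $m=\lceil9\log_2n\rceil$, and round $a$ and the $Z_{jk}$ with $0\le j\le r$, $k\le m$ to multiples of $n^{-9}$. These are $O(r\log n)$ numbers of size at most $n^{10}$, so there are at most $\exp(Cr\log^2n)$ possible outcomes. Two functions $W^a$ with the same outcome differ by at most
\[
C\big(\sqrt n\,n^{-9}+n^{-9}+\sqrt n\,2^{-m}\big)\le\delta_n .
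\]
The three terms account for $a$, for the coefficients with $k\le m$, and for those with $k>m$. Group the functions by outcome and take closures.
\end{proof}

The next two lemmas produce one parameter value close to the truth.

\begin{lem}\label{lem:quantile}
For all large $a$ there is $\mu_a\in\mathcal P_a$ with $\norm{\mu_a}_2\le C$ which maps $[0,1]$ onto $I$, and for which $\mu_a(\eta)$ has a density $\rho_a$ with $\sup_I|\rho_a-f_0|\le Ca^{-\beta}$. The constant and the threshold for $a$ depend only on $\beta$, $I$ and a bound for $\norm{\log f_0}_{C^\beta(I)}$.
\end{lem}

\begin{proof}
Extend $\mu_0$ to a compactly supported function in $C^{\beta+1}(\R)$, using its Taylor polynomials at $0$ and $1$ and a smooth cutoff. Let $v=\psi_a*\mu_0\in\mathcal P_a$. The function $S(x)=\sin(\pi x)/(\pi x)$ lies in $\mathcal P_\pi$, with $S(0)=1$ and $S(\pm1)=0$. For $a\ge\pi$, therefore,
\[
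\mu_a(x)=v(x)+\{\mu_0(0)-v(0)\}S(x)+\{\mu_0(1)-v(1)\}S(x-1)
\]
lies in $\mathcal P_a$, has bounded $L_2$ norm, and agrees with $\mu_0$ at $0$ and $1$. Applying \eqref{eq:kernel} to $\mu_0$ and to $\mu_0'$ gives
\[
\norm{\mu_a-\mu_0}_\infty\precsim a^{-\beta-1},\qquad\norm{\mu_a'-\mu_0'}_\infty\precsim a^{-\beta}.
\]
For large $a$ we thus have $\mu_a'\ge c$ on $[0,1]$. So $\mu_a$ is an increasing bijection from $[0,1]$ to $I$, and $\rho_a(y)=1/\mu_a'(x)$ at $y=\mu_a(x)$. By \eqref{eq:quantile},
\begin{align*}
|\rho_a(y)-f_0(y)|&\le\Big|\frac1{\mu_a'(x)}-\frac1{\mu_0'(x)}\Big|+|f_0(\mu_0(x))-f_0(\mu_a(x))|\\
&\precsim a^{-\beta}+a^{-(\beta+1)(\beta\wedge1)}\precsim a^{-\beta}.\qedhere
\end{align*}
\end{proof}

\begin{lem}\label{lem:chi}
For all large $a$ and $s=a^{-(1\vee2\beta)}$, we have $\chi^2(f_0,f_{\mu_a,s})\precsim a^{-2\beta}$.
\end{lem}

\begin{proof}
Write $f=f_{\mu_a,s}=\phi_s*\rho_a$. Since $c\le\rho_a\le C$ on $I$ and $s$ is small, $f\ge c/3$ on $I$. Also $\int_{I^c}f=\pr\{\mu_a(\eta)+sZ\notin I\}\le Cs\,\E|Z|$. By Young's and Jensen's inequalities,
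\[
\chi^2(f_0,f)\precsim s+\norm{f-f_0}_2^2\precsim s+\norm{\rho_a-f_0}_2^2+\E\norm{f_0(\cdot-sZ)-f_0}_2^2 .
\]
The set of $y$ for which exactly one of $y$ and $y-t$ lies in $I$ has length at most $2|t|$, so $\norm{f_0(\cdot-t)-f_0}_2^2\precsim|t|+|t|^{2(\beta\wedge1)}$. Hence $\chi^2(f_0,f)\precsim a^{-2\beta}+s+s^{2(\beta\wedge1)}\precsim a^{-2\beta}$.
\end{proof}

The last lemma shows that the term $s$ above is unavoidable. It is needed only for part (iii) of the theorem.

\begin{lem}\label{lem:jump}
There is $c>0$, depending only on $f_0$, such that $h^2(f_0,f_{\mu,\sigma})\ge c\min(\sigma,y_1-y_0)$ for all $\mu$ and $\sigma$.
\end{lem}

\begin{proof}
Let $f=f_{\mu,\sigma}$, $t=\min(\sigma,y_1-y_0)$ and $\Delta=|\sqrt f-\sqrt{f_0}|$. The identity $\phi_\sigma(z)^2=e^{t^2/\sigma^2}\phi_\sigma(z-t)\phi_\sigma(z+t)$ and the Cauchy--Schwarz inequality give
\[
f(y)\le\{e\,f(y-t)f(y+t)\}^{1/2}.
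\]
Take $y\in(y_0,y_0+t)$, so that $y\in I$ and $f_0(y-t)=0$. If $\Delta\le\lambda<\inf_I\sqrt{f_0}$ at all three points $y-t$, $y$, $y+t$, then
\[
\big(\inf\nolimits_I\sqrt{f_0}-\lambda\big)^2\le\sqrt e\,\lambda\big(\sup\nolimits_I\sqrt{f_0}+\lambda\big).
\]
This fails for a small $\lambda>0$ depending only on $f_0$. Thus $\Delta^2(y-t)+\Delta^2(y)+\Delta^2(y+t)\ge\lambda^2$. As $y$ runs over $(y_0,y_0+t)$ the three points run over disjoint intervals, and integration gives $h^2(f_0,f)\ge\lambda^2t$.
\end{proof}

\begin{rem}
For $\beta>1/2$, Lemma \ref{lem:jump} contradicts the bound $h^2=O(\sigma^{2\beta})$ in \cite[equation (7.5)]{zhou}. The error enters in the proof of \cite[Lemma 6.4]{zhou}, where $f_0$ is continued smoothly beyond its support before being convolved. The continued function is no longer a probability density.
\end{rem}

\section{Proof of the main theorem}\label{sec:proof}

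\noindent\textbf{Proof of Theorem \ref{thm:main}:} We treat (i) and (ii) together. Put
\[
a_n=(n/\log^\kappa n)^{1/(2\beta+1)},\qquad s_n=a_n^{-(1\vee2\beta)},\qquad N_n=a_n\log^\kappa n=na_n^{-2\beta}.
\]
Then $s_n\ge1/n$, $N_n=o(n)$ and $n\epsilon_n^2=N_n\log^2n$. Since $\sum_ne^{-N_n}<\infty$, Markov's inequality and the Borel--Cantelli lemma show that any nonnegative statistics $X_n$ satisfy
\begin{equation}\label{eq:markov}
X_n\le e^{N_n}\E_0X_n\quad\text{eventually,}
\end{equation}
that is, almost surely for all large $n$.

\medskip
\emph{The denominator.} Let $\theta_n^*=(\mu_{a_n},s_n)$. Every point of
\[
U_n=\{(\mu,\sigma):\norm{\mu-\mu_{a_n}}_\infty\le\delta_n,\ \ 0\le\log(\sigma/s_n)\le\delta_n\}
\]
is a neighbor of $\theta_n^*$. For $a\in[a_n,a_n+1]$ we have $\mu_{a_n}\in\mathcal P_a$, so (G2), \eqref{eq:rkhs} and Lemma \ref{lem:gp}(a) give
\[
\pr(\norm{W^a-\mu_{a_n}}_\infty\le\delta_n)\ge\exp(-Ca_n\log^2n).
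\]
Moreover $\pr(a_n\le A\le a_n+1)\ge\exp(-Ca_n\log^qn)$. The density of $\log\sigma$ at $\log x$ is $(b_n/x)^{a_\sigma}e^{-b_n/x}/\Gamma(a_\sigma)$, so the condition on $\sigma$ has probability at least $c\,\delta_nn^{-a_\sigma}e^{-b_n/s_n}$. Now
\begin{equation}\label{eq:cases}
b_n/s_n=b_\sigma a_n\ \text{ in case (i)},\qquad b_n/s_n\le b_\sigma\ \text{ in case (ii)}.
\end{equation}
In both cases $\Pi(U_n)\ge e^{-CN_n}$. By \eqref{eq:moments} and Lemma \ref{lem:chi}, $\E_0R_n(\theta_n^*)^{-1}\le e^{CN_n}$. Lemma \ref{lem:neighbor} and \eqref{eq:markov} now give a constant $K_1$ such that
\begin{equation}\label{eq:denominator}
D_n\ge\tfrac12R_n(\theta_n^*)\,\Pi(U_n)\ge e^{-K_1N_n}\quad\text{eventually.}
\end{equation}
For nonrandom sets $S_n$ we have $\E_0\int_{S_n}R_n\,d\Pi\le\Pi(S_n)$. By \eqref{eq:markov} and \eqref{eq:denominator}, therefore,
\begin{equation}\label{eq:small}
\Pi(S_n)\precsim e^{-(K_1+2)N_n}\quad\text{implies}\quad\Pi_n(S_n)\to0\ \text{ almost surely.}
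\end{equation}

\medskip
\emph{The sieve.} Write $\sigma=b_n/G$ with $G\sim\mathrm{Gamma}(a_\sigma,1)$. For $x>0$,
\begin{equation}\label{eq:tails}
\pr(G>x)\precsim e^{-x/2},\qquad\pr(G<x)\precsim x^{a_\sigma},\qquad\pr(A>x)\precsim e^{-d_2x/2}.
\end{equation}
Let $B_n$ be the set in Lemma \ref{lem:gp}(b) for $r=2(K_1+2)N_n/d_2$, and let $\mathcal F_n=B_n\times[n^{-2},e^n]\subset\Theta_n$. Since $b_\sigma/n\le b_n\le b_\sigma$,
\[
\Pi(\mathcal F_n^c)\le\pr(A>r)+e^{-n/3}+\pr(G>b_\sigma n)+\pr(G<b_\sigma e^{-n})\precsim e^{-(K_1+2)N_n}.
\]
So $\Pi_n(\mathcal F_n^c)\to0$ almost surely, by \eqref{eq:small}. Cut the range of $\log\sigma$ into at most $2n^9$ intervals of length at most $\delta_n$. Together with Lemma \ref{lem:gp}(b), this covers $\mathcal F_n$ by at most $\exp(K_2n\epsilon_n^2)$ cells, for a constant $K_2$, such that any two points of a cell are neighbors.

\medskip
\emph{The numerator.} Let $T_n=\{\theta\in\mathcal F_n:h(f_0,f_\theta)>M\epsilon_n\}$. In each cell that meets $T_n$ choose a point $\theta_j\in T_n$, and put $X_n=\sum_jR_n(\theta_j)^{1/2}$. By Lemma \ref{lem:neighbor} and \eqref{eq:moments},
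\[
\int_{T_n}R_n\,d\Pi\le2X_n^2,\qquad\E_0X_n\le\exp\{(K_2-M^2/2)n\epsilon_n^2\}.
\]
By \eqref{eq:markov} and \eqref{eq:denominator}, eventually
\[
\Pi_n(T_n)\le2\exp\{(K_1+2)N_n+(2K_2-M^2)n\epsilon_n^2\}.
\]
This tends to zero when $M^2>2K_2$, because $N_n=o(n\epsilon_n^2)$. Parts (i) and (ii) follow.

\medskip
\emph{Part (iii).} If $\beta>1/2$, then $f_0$ also satisfies Assumption \ref{ass:f0} with exponent $1/2$. Apply case (i) with that exponent, for which $N_n=n^{1/2}(\log n)^{\kappa/2}$. This gives the upper bound in (iii), and it makes \eqref{eq:small} available. With $c_1=b_\sigma/(2K_1+4)$, \eqref{eq:tails} gives
\[
\Pi(\sigma<c_1/N_n)=\pr\{G>2(K_1+2)N_n\}\precsim e^{-(K_1+2)N_n}.
\]
Hence $\Pi_n(\sigma\ge c_1/N_n)\to1$ almost surely. On this set Lemma \ref{lem:jump} gives $h(f_0,f_\theta)\ge cN_n^{-1/2}$, which is the lower bound in (iii). The last assertion holds because $\beta/(2\beta+1)>1/4$ for $\beta>1/2$. \qed

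\section{Discussion}\label{sec:disc}

The exponent $1/4$ comes from a simple balance. A noise level $\sigma$ costs about $n\sigma$ in log-likelihood at the two jumps, and about $b_n/\sigma$ in log prior mass. The costs are equal when $\sigma$ is of order $(b_n/n)^{1/2}$, which leaves a Hellinger error of order $(b_n/n)^{1/4}$. For fixed $b_n$ this exceeds $n^{-\beta/(2\beta+1)}$ as soon as $\beta>1/2$, while for $b_n=b_\sigma/n$ it is negligible. In the proof of the upper bound the two priors are distinguished only in \eqref{eq:cases}.

Densities that vanish at the ends of their support, or have unbounded support, lie outside Assumption \ref{ass:f0}. Their quantile functions have unbounded derivatives, and we make no claim about them. We also leave open whether a prior on $\sigma$ that does not depend on $n$ can give adaptation to all $\beta$ in the model \eqref{eq:model}.

\appendix
\section{Appendix}
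\subsection{The original priors when the support is known}

The argument of \cite{zhou} in effect disregards the mass that $f_\theta$ puts outside $I$. If the model does so too, the stated rate holds with the original priors. This result is not used above.

\begin{thm}
Let Assumptions \ref{ass:f0}, \ref{ass:mu} and \ref{ass:sigma} hold with $b_n=b_\sigma$. Replace $f_\theta$, in the likelihood and in \eqref{eq:rate}, by $\bar f_\theta=f_\theta1_I/\int_If_\theta$. Then \eqref{eq:rate} holds whatever the value of $\beta>0$.
\end{thm}

\begin{proof}
Lemma \ref{lem:neighbor} remains true, with $e^{16/n}$ in place of $e^{8/n}$ in its proof. We show that for large $a$ there is $\nu_a\in\mathcal P_a$ with $\norm{\nu_a}_2+\norm{\nu_a}_\infty\le C$ and $\chi^2(f_0,\bar f_{\nu_a,1/a})\precsim a^{-2\beta}$. The proof of case (i) then applies with $s_n=1/a_n$ and $\theta_n^*=(\nu_{a_n},s_n)$.

Let $J=[y_0-1,y_1+1]$. By extending $\log f_0$, exponentiating and cutting off, we obtain $u\in C^\beta(\R)$ which is positive on $J$ and equals $f_0$ on $I$. Define a real Schwartz function $\zeta$ by $\hat\zeta(\omega)=e^{\omega^2/2}\hat\psi(\omega)$, and put $u_a=\{a\zeta(a\,\cdot)\}*u$. Then $\phi_{1/a}*u_a=\psi_a*u$. The functions $u_a$ are bounded in $C^\beta(\R)$, and they converge uniformly to $u$ because $\int\zeta=1$. So $z_a=\int_Ju_a$ has a positive limit, and for large $a$ the function $u_a1_J/z_a$ is a density whose logarithm is bounded in $C^\beta(J)$ uniformly in $a$.

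Let $\nu_a$ be the function that Lemma \ref{lem:quantile} provides for this density. Since $I$ is at distance $1$ from $J^c$, we have, uniformly on $I$,
\[
z_af_{\nu_a,1/a}=\phi_{1/a}*(u_a1_J)+O(a^{-\beta})=\psi_a*u+O(e^{-a^2/2}+a^{-\beta})=f_0+O(a^{-\beta}),
\]
by \eqref{eq:kernel}. Normalizing gives $\bar f_{\nu_a,1/a}=f_0+O(a^{-\beta})$ on $I$. As $f_0\ge c$ on $I$ and both densities vanish elsewhere, the bound on $\chi^2$ follows.
\end{proof}

\end{document}
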